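# On the Pointwise Conditional Error of Triangular Transport Maps Trained via Joint MMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martino, Hosseini, Sagiv and Taghvaei showed that a joint maximum mean discrepancy (MMD) can miss most of the average conditional error of a triangular transport map. We ask where in the conditioning space the missed error can lie. We consider piecewise affine maps with bounded range and boundedly many pieces, such as ReLU networks of a fixed architecture. For these we prove that the joint Gaussian MMD controls each conditional linearly, with a factor that blows up only near finitely many hyperplanes. Consequently, joint training with a fixed length-scale and one reference draw per observation has squared conditional error of order $1/m$ at a new observation, in every dimension, up to a multiple of the approximation error. The average error behaves differently. For an explicit class with $W$ trainable neurons, its exact order is $m^{-3/(2W+2)}$, and the $L^q$ norms of the error undergo a transition at $q=1/W$. Finally, we show that the blow-up disappears for analytic activations, and that Matérn kernels make its exponent independent of the architecture.

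## 1. Introduction

A conditional generative model is fitted to samples from a joint law $\nu$ on $\mathcal Y\times\mathcal U$, but it is used at one observed value of $y$ at a time. Martino, Hosseini, Sagiv and Taghvaei [1] assess such models by the squared MMD between true and generated conditionals, averaged over $y$. They pass from this average to a new observation by Markov's inequality. For training by a joint MMD, their conclusions are largely negative, since the kernel in $y$ filters out rapidly varying errors.

An average does not reveal whether the error is spread over $\mathcal Y$ or concentrated on a small set. This leads to our question: *when the joint MMD misses a conditional error, where can that error be, and how likely is a new observation to meet it?* The following example shows both possibilities.

**Example 1.** Let $Y,V$ be independent and uniform on $[0,1]$. For $|f|\le1$, set
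$$T_f(y,v)=\operatorname{clip}(3v-1+f(y)),\qquad \operatorname{clip}(x)=x_+-(x-1)_+ .$$
The law of $T_f(y,V)$ is $\frac{1-f(y)}3\delta_0+\frac13\mathrm{Unif}[0,1]+\frac{1+f(y)}3\delta_1$. Take Gaussian kernels $K$ in $u$ and $G$ in $y$, and put $\psi=\frac13(K(1,\cdot)-K(0,\cdot))$. The conditional MMD between $T_f$ and $T_0$ at $y$ is $\|\psi\|\,|f(y)|$. Their joint MMD is the norm of
$$\Lambda f:=\int_0^1 f(y)\,G(y,\cdot)\otimes\psi\,dy. \tag{1.1}$$
As $h\downarrow0$, this norm is $O(h^2)$ for $f=(h-y)_+$. Integration by parts shows that it is also $O(h^2)$ for $f=h\sin(y/h)$. The average squared conditional errors have orders $h^3$ and $h^2$, both much larger than the squared joint MMD. However, the first map is exact outside $[0,h]$, whereas the second has error of order $h$ at most values of $y$.

We prove that a ReLU network of fixed architecture and bounded range can only fail in the first way.

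### 1.1. Joint MMD estimation of triangular maps

Fix a reference measure $\eta_{\mathcal V}$ on $\mathcal V$. A map $T:\mathcal Y\times\mathcal V\to\mathcal U$ defines the triangular map $(y,v)\mapsto(y,T(y,v))$. This pushes $\nu_{\mathcal Y}\otimes\eta_{\mathcal V}$ forward to a law $\nu_T$ with conditionals $T(y,\cdot)\#\eta_{\mathcal V}$ [2]. Write $\mathrm{JMMD}$ for the unsquared MMD of the kernel $G\otimes K$.

Given i.i.d. triples $(y_i,u_i,v_i)\sim\nu\otimes\eta_{\mathcal V}$, $i\le m$, let $\nu^m$ and $\nu_T^m$ be the empirical measures of the points $(y_i,u_i)$ and $(y_i,T(y_i,v_i))$. We study the joint estimator of [1] over a class $\mathcal T$, allowing a small tolerance. That is, $\widehat T$ is any element of $\mathcal T$ with
$$\mathrm{JMMD}(\nu^m,\nu^m_{\widehat T})\le\inf_{T\in\mathcal T}\mathrm{JMMD}(\nu^m,\nu^m_T)+m^{-1/2}. \tag{1.2}$$
The pointwise error, the average error and the bias are
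$$\mathcal E_T(y)=\mathrm{MMD}_K\big(\nu(\cdot\mid y),T(y,\cdot)\#\eta_{\mathcal V}\big),\qquad D_{\rm AC}(T)=\int\mathcal E_T^2\,d\nu_{\mathcal Y},\qquad \mathcal E_{\rm Bias}^2=\inf_{T\in\mathcal T}D_{\rm AC}(T).$$

### 1.2. Overview of main results

**Pointwise stability.** For two piecewise affine maps $T,S$, Theorem 3.1 bounds the MMD between their conditionals at $y$ by
$$C\operatorname{dist}(y,\mathcal Z)^{-a}\,\mathrm{JMMD}(\nu_T,\nu_S),$$
where $\mathcal Z$ is a union of boundedly many hyperplanes. The bound is linear in the joint MMD. It allows arbitrarily thin pieces, arbitrarily large slopes and discontinuities.

**The parametric rate at a new observation.** Theorem 4.1 gives $\mathcal E_{\widehat T}^2(y)\lesssim\mathcal E_{\rm Bias}^2+1/m$ with any prescribed probability over the sample and over $y\sim\nu_{\mathcal Y}$. In comparison, the rate for the joint estimator in [1, Sec. 5.3] is at best $m^{-2/(2+d)}$ in dimension $d$, and it requires a shrinking length-scale.

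**The exact average error.** Theorem 4.2 shows that the rate $1/m$ cannot be reached through $D_{\rm AC}$. On a well-specified ReLU class with $W$ trainable neurons and $d=1$, the joint minimizer has $\mathbb E D_{\rm AC}\asymp m^{-3/(2W+2)}$.

**Activations and kernels.** Propositions 4.3 and 4.4 give two ways to reduce this gap. For analytic activations one can take $a=0$. For Matérn kernels $G$, the exponent $a$ does not depend on the network.

### 1.3. Outline

- Section 2 collects notation, tools and assumptions.
- Section 3 states the stability theorem and explains its proof.
- Section 4 gives the error analysis of $\widehat T$.
- Appendices A–D contain the proofs.

### 1.4. Related literature

The closest work is [1]. Besides the rate quoted above, it obtains a nearly parametric rate when the integral operator of $G$ is bounded below on the linear span of the conditional residuals [1, Sec. 5.1]. This condition already fails for one trainable ReLU neuron, because the functions $(t-y)_+$ span a dense subspace of $L^2[0,1]$. Hagemann et al. [3] bound an expected conditional MMD by a dimension-dependent power of a joint MMD.

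Conditional training objectives [4, 5] are analyzed in [6, 7, 8], and a nearest-neighbor objective in [9]. These analyses cover growing networks, which we do not, but they concern averaged errors and other estimators. Our control of the empirical joint MMD follows the usual minimum distance argument, as in [10].

Theorem 3.1 is a Lipschitz stability estimate for a severely ill-posed problem on a nonlinear family. Such estimates are known on manifolds under an injectivity condition on the differential [11], and for point samples of tanh networks on compact sets of regular parameters [12]. Cârstea [13] obtains Hölder stability for analytic families without a rank condition. These results do not give a linear bound that survives the collision of pieces.

We borrow several ideas. Testing a function against a polynomial that vanishes at its sign changes is classical [14], and interpolation and slicing are used to compare finite mixtures in [15, 16]. Our localizing polynomial combines needle polynomials, as used for Christoffel functions [17], with weighted analytic centers of polytopes [18]. The tendency of free spline knots to coalesce goes back to Jupp [19], and rates that deteriorate with the number of components are known for mixtures [20]. Proposition 4.3 uses the factorization of a function-valued analytic map at its zeros, as in singular learning theory [21].

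## 2. Preliminaries and problem setup

### 2.1. Basic notation and tools

We take $\mathcal Y=[0,1]^d$, $\mathcal V=[0,1]^{d_V}$ and $\mathcal U=\mathbb R^{d_U}$. Unless stated otherwise,
$$K(u,u')=e^{-|u-u'|^2/2},\qquad G(y,y')=e^{-|y-y'|^2/2\sigma^2},$$
with $\sigma>0$ fixed. Their reproducing kernel Hilbert spaces (RKHSs) are $\mathcal K$ and $\mathcal G$, and $\mathcal H=\mathcal G\otimes\mathcal K$. For maps $T,S$ we write
$$\mu_y=T(y,\cdot)\#\eta_{\mathcal V}-S(y,\cdot)\#\eta_{\mathcal V},\qquad \Delta_{T,S}(y)=\int K(u,\cdot)\,\mu_y(du).$$
As in [1], estimators and suprema are assumed measurable. The positive constants $c,C$ may change between lines. We use the following standard facts.

- **Gaussian RKHSs** [22, Sec. 4.4]. Suitable multiples of the functions $y^\beta e^{-|y|^2/2\sigma^2}$ form an orthonormal basis of $\mathcal G$, and $y\mapsto G(y,\cdot)$ extends to an entire map. The same holds for $K$ with $\sigma=1$.
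- **Chebyshev's growth bound.** A univariate polynomial of degree at most $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^r$ for $|x|\ge1$.
- **The Remez inequality** [23]. If $\Omega\subset\mathbb R^d$ is a convex body, $E\subset\Omega$ is measurable and $\deg g\le r$, then $\sup_\Omega|g|\le(4d|\Omega|/|E|)^r\sup_E|g|$.
- **Curve selection** [24]. If $x$ lies in the closure of a semianalytic set $E$, there is an analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=x$ and $\gamma((0,1))\subset E$.

Both polynomial inequalities extend to vector-valued polynomials by pairing with unit vectors.

### 2.2. Assumptions and hypothesis classes

**Assumption 2.1.** It holds that:

1. *(Reference)* The measure $\eta_{\mathcal V}$ is uniform on $\mathcal V$.
2. *(Marginal)* The measure $\nu_{\mathcal Y}$ has a density $p$ with $0<p_-\le p\le p_+<\infty$ on $\mathcal Y$.

The density $p$ is unknown and need not be continuous.

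**Definition 2.2 (Piecewise affine maps).** Affine functions $\lambda_1,\dots,\lambda_M$ partition $\mathcal Y\times\mathcal V$ according to the value of $(\mathbf 1\{\lambda_j\ge0\})_{j\le M}$. We denote by $\mathcal A(M,R)$ the set of maps $T$ with $|T|\le R$ that are affine on every part of some such partition.

A ReLU network with $n$ hidden neurons and outputs bounded by $R$ belongs to $\mathcal A(n2^n,R)$, whatever its depth and weights. To see this, take as $\lambda_j$ the preactivation of each neuron under each activation pattern.

## 3. Pointwise stability of the joint MMD

### 3.1. The stability bound

**Theorem 3.1 (Pointwise stability).** Suppose Assumption 2.1 holds. There are constants $C,L$ and $a\ge1$, depending only on $M,R,\sigma,p_\pm$ and the dimensions, with the following property. For all $T,S\in\mathcal A(M,R)$, there is a union $\mathcal Z$ of at most $L$ hyperplanes such that
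$$\|\Delta_{T,S}(y)\|_{\mathcal K}\le C\operatorname{dist}(y,\mathcal Z)^{-a}\,\mathrm{JMMD}(\nu_T,\nu_S)\qquad\text{for all }y\in\mathcal Y\setminus\mathcal Z. \tag{3.1}$$

**Remark 3.2 (Role of the hypotheses).** The first map of Example 1 shows that a blow-up near $\mathcal Z$ is necessary. The second shows that a Lipschitz bound cannot replace the bound on the number of pieces. The range must also be bounded. Indeed, for the maps $T=\alpha y$ and $S=-\alpha y$ of [1, Example 1], the joint MMD tends to $0$ as $\alpha\to\infty$, while $\|\Delta_{T,S}(y)\|_{\mathcal K}\to\sqrt2$ for every $y\neq0$.

### 3.2. High-level strategy

We first reduce $\Delta_{T,S}(y)$ to a finite vector. The one-dimensional projections of $\mu_y$ have distribution functions with boundedly many sign changes. This forces $\|\Delta_{T,S}(y)\|_{\mathcal K}\le C|f(y)|$, where $f(y)$ lists finitely many moments of $\mu_y$ (Lemma A.2). The function $f$ is piecewise polynomial on the cells of a hyperplane arrangement.

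We would then like to test $f$ against a bump inside one cell. However, $\mathcal G$ contains no compactly supported bump, and any fixed approximation of one can be overwhelmed by a thin cell on which $f$ is much larger. Lemma A.3 instead lets $f$ select the cell. We weight $f$ by high powers of the distances to the hyperplanes, and choose the powers by a counting argument so that the maximizer is stable. A polynomial of bounded degree then isolates the maximizing cell, and that cell dominates all the others in the weighted sense required by (3.1).

## 4. Error analysis of the joint minimizer

### 4.1. Error bound at a new observation

Set $\varepsilon_{m,t}=\mathcal E_{\rm Bias}+\sqrt{(1+t)/m}$.

**Theorem 4.1 (Pointwise error bound for $\widehat T$).** Suppose Assumption 2.1 holds and $\mathcal T\subset\mathcal A(M,R)$. Let $a$ be as in Theorem 3.1. For every $t>0$, with probability at least $1-e^{-t}$,
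$$\nu_{\mathcal Y}\big\{y:\mathcal E_{\widehat T}(y)>C\delta^{-a}\varepsilon_{m,t}\big\}\le\delta\qquad\text{for all }\delta\in(0,1), \tag{4.1}$$
where $C$ has the same dependencies as in Theorem 3.1. On the same event,
$$\|\mathcal E_{\widehat T}\|_{L^q(\nu_{\mathcal Y})}\le C_q\,\varepsilon_{m,t}\quad(0<q<1/a),\qquad D_{\rm AC}(\widehat T)\le C\varepsilon_{m,t}^{1/a}.$$

No assumption is made on the conditionals of $\nu$, and the class need not be identifiable.

The order $m^{-1/2}$ in (4.1) cannot be improved by any estimator. In Example 1, the targets with $f\equiv0$ and $f\equiv m^{-1/2}$ have $\chi^2$ divergence $2/(3m)$, and their conditionals are $\|\psi\|m^{-1/2}$ apart at every $y$. Le Cam's two-point argument therefore applies.

### 4.2. Exact order of the average error

In the setting of Example 1, fix $W\ge1$ and consider the ReLU class
$$\mathcal T_W=\Big\{T_f:\ f(y)=\sum_{i=1}^W\alpha_i(t_i-y)_+,\ \ |\alpha_i|\le1/W,\ \ t_i\in[0,1]\Big\}.$$

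**Theorem 4.2 (Exact rates).** Let $\nu_{\mathcal Y}$ be uniform, let $\nu=\nu_{T_0}$, and let $\widehat T$ be any exact minimizer of $\mathrm{JMMD}(\nu^m,\nu_T^m)$ over $\mathcal T_W$. As $m\to\infty$, with constants depending on $W,\sigma,q$,
$$\mathbb E\|\mathcal E_{\widehat T}\|_{L^q}^2\lesssim m^{-1}\quad\text{if }0<q<\tfrac1W,\qquad\qquad \mathbb E\|\mathcal E_{\widehat T}\|_{L^q}^2\asymp m^{-\frac{1+1/q}{W+1}}\quad\text{if }\tfrac1W<q\le\infty .$$
In particular, $\mathbb E D_{\rm AC}(\widehat T)\asymp m^{-3/(2W+2)}$.

The proof identifies the mechanism. With probability bounded away from zero, the minimizer places all $W$ knots in a layer of width $O(m^{-1/(2W+2)})$. There the neurons combine to imitate a derivative of a point mass, which fits the sampling noise.

Comparing with Theorem 4.1 shows that $a\ge W$ whenever $\mathcal A(M,R)$ contains $\mathcal T_W$. The idealized conditional estimator has $D_{\rm AC}=O_P(\log m/m)$ on $\mathcal T_W$ by [1, Sec. 4.2]. Thus joint training loses a polynomial factor on average while keeping the optimal order at a typical observation.

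### 4.3. Analytic activations and Matérn kernels

**Proposition 4.3 (Analytic classes).** Suppose Assumption 2.1 holds. Let $\mathcal T=\{T_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact box and $(\theta,y,v)\mapsto T_\theta(y,v)$ is real analytic near $\Theta\times\mathcal Y\times\mathcal V$. There is a constant $C=C(\mathcal T,\sigma,\nu_{\mathcal Y})$ such that
$$\sup_{y\in\mathcal Y}\|\Delta_{T,S}(y)\|_{\mathcal K}\le C\,\mathrm{JMMD}(\nu_T,\nu_S)\qquad\text{for all }T,S\in\mathcal T.$$
Moreover, $D_{\rm AC}(\widehat T)\le C\varepsilon_{m,t}^2$ with probability at least $1-e^{-t}$.

This covers tanh, softplus and GELU networks with bounded weights, including their singular parameters. For these classes, the inconsistency under misspecification found in [1, Sec. 5.2] costs at most a constant factor.

**Proposition 4.4 (Matérn kernels).** Replace $G$ by a kernel with $G(y,y)=1$ whose RKHS is $H^\gamma(\mathbb R^d)$, $\gamma>d/2$, with an equivalent norm. Then Theorems 3.1 and 4.1 hold with $a=\gamma+d/2$, and with constants depending on $G$ in place of $\sigma$.

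For example, the Laplace kernel has $\gamma=1$ when $d=1$. It gives $\mathbb E D_{\rm AC}\lesssim m^{-1/3}$ on $\mathcal T_W$ for every $W$, which beats every fixed Gaussian kernel once $W\ge4$.

## 5. Conclusion

For ReLU maps of a fixed architecture, the conditional error that a joint MMD misses concentrates near finitely many hyperplanes. The joint estimator therefore attains the parametric rate at a new observation, even though its average error can decay with an arbitrarily small exponent.

Our constants depend on the dimensions and the architecture, and the exponent $a$ produced by the proof of Theorem 3.1 is very large. The results therefore say nothing about growing networks, and they do not contradict the curse of dimensionality conjectured in [1] under smoothness conditions alone. We leave open the optimal value of $a$ and the case of a Gaussian reference measure.

## Appendix A. Proof of Theorem 3.1

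### A.1. Piecewise polynomial functions

Let $B$ be a box, and let $\mathcal Z$ be a union of at most $L$ hyperplanes that include those of the facets of $B$. The components of $B\setminus\mathcal Z$ are called *cells*. They are open convex polytopes, and there are at most $2^L$ of them. A map $F:B\to\mathbb R^n$ has *type* $(L,r)$ if, for some such $\mathcal Z$, it agrees on each cell with a polynomial of degree at most $r$.

**Lemma A.1 (Integration).** If $F$ has type $(L,r)$ on $B\times[0,1]$, then $x\mapsto\int_0^1F(x,t)\,dt$ has type $(L^2,r+1)$ on $B$.

*Proof.* Each hyperplane is either a product $H\times\mathbb R$ or a graph $t=\lambda_i(x)$, and the graphs include $t=0$ and $t=1$. Take as new hyperplanes the sets $H$ and the nonempty sets $\{\lambda_i=\lambda_j\}$ for distinct graphs. Over a new cell, the order of the $\lambda_i$ is fixed, and each band between consecutive graphs in $[0,1]$ lies in one old cell. The integral is therefore a fixed sum of terms $\int_{\lambda_i(x)}^{\lambda_j(x)}g(x,t)\,dt$ with $\deg g\le r$. ∎

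### A.2. Reduction to finitely many moments

Let $\mu$ be a difference of two probability measures on the closed ball $B_R\subset\mathcal U$. For a unit vector $\omega$, set $H_\omega(t)=\mu\{u:\langle\omega,u\rangle\le t\}$. We say that $\mu$ has *order* $N$ if, for every $\omega$, the interval $[-R,R]$ splits into at most $N$ intervals on each of which $H_\omega$ is a.e. nonnegative or a.e. nonpositive. Put $\mathbf m(\mu)=(\int u^\beta d\mu)_{1\le|\beta|\le N}$.

**Lemma A.2 (Moment domination).** There are a constant $C$ and a vector $\mathbf h=(h_\beta)$ of functions in $\mathcal K$, depending only on $N,R,d_U$, such that every $\mu$ of order $N$ satisfies
$$\Big\|\int K(u,\cdot)\,\mu(du)\Big\|_{\mathcal K}\le C|\mathbf m(\mu)|,\qquad \Big|\int\mathbf h\,d\mu-\mathbf m(\mu)\Big|\le\tfrac14|\mathbf m(\mu)|.$$

*Proof.* Fix $\omega$ and write $H=H_\omega$. For smooth real $\varphi$,
$$\int\varphi(\langle\omega,u\rangle)\,\mu(du)=-\int_{-R}^R\varphi'H\,dt .$$
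In particular, $|\int t^jH\,dt|\le C|\mathbf m(\mu)|$ for $j<N$.

There is a monic polynomial $\pi$ of degree less than $N$, with simple roots in $(-R,R)$, such that $\pi H$ has constant sign a.e. Let $I$ be the Lagrange interpolant of $\varphi'$ at these roots, with $I=0$ if there are none. By Newton's formula, the coefficients of $I$ are at most $C\|\varphi\|_{C^N}$, and $|\varphi'-I|\le\|\varphi\|_{C^N}|\pi|$ on $[-R,R]$. Hence
$$\Big|\int\varphi'H\Big|\le\Big|\int IH\Big|+\|\varphi\|_{C^N}\Big|\int\pi H\Big|\le C\|\varphi\|_{C^N}|\mathbf m(\mu)|.$$
Taking sines and cosines gives $|\widehat\mu(\xi)|\le C(1+|\xi|)^N|\mathbf m(\mu)|$. The first claim follows because the squared $\mathcal K$-norm is the integral of $|\widehat\mu|^2$ against the standard Gaussian measure.

For smooth $g$, multiplication by a cutoff and Fourier inversion now give
$$\Big|\int g\,d\mu\Big|\le C\|g\|_{C^{N+d_U+1}(B_{R+1})}|\mathbf m(\mu)|.$$
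Let $h_\beta\in\mathcal K$ be $e^{-|u|^2/2}$ times a Taylor polynomial of $u^\beta e^{|u|^2/2}$. As the degree grows, $h_\beta-u^\beta\to0$ in the norm above. A sufficiently large degree gives the second claim. ∎

### A.3. A localizing polynomial of bounded degree

**Lemma A.3 (Localization).** Given $d,L,r$ and $0<w_-\le w_+$, there are constants $D$, $a\ge1$ and $c>0$ with the following property. Let $f:\mathcal Y\to\mathbb R^n$ have type $(L,r)$ with hyperplane set $\mathcal Z$, and let $w_-\le w\le w_+$ be measurable. Then some $\mathbb R^n$-valued polynomial $P$, of degree at most $D$ and with $|P|\le1$ on $\mathcal Y$, satisfies
$$\int_{\mathcal Y}\langle P,f\rangle w\ \ge\ \frac12\int_{\mathcal Y}|P||f|w\ \ge\ c\sup_{y\in\mathcal Y\setminus\mathcal Z}\operatorname{dist}(y,\mathcal Z)^a|f(y)| .$$

*Proof.* We may assume that $f$ is nonzero on some cell. Discard the hyperplanes that miss $\mathcal Y$, and repeat others so that there are exactly $L$. Write them as $\{\ell_j=0\}$ with $\ell_j$ affine and $|\nabla\ell_j|=d^{-1/2}$, so that $|\ell_j|\le1$ on $\mathcal Y$.

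Let $J=L^22^{L+1}+1$, and let $s\ge2r$ be a positive multiple of $8$, to be chosen in Step 3. For $k\in\{J,\dots,2J\}^L$ and $y$ in a cell $\Omega$, define
$$\Phi_k(y)=|\Omega|\,\|f\|_\Omega\prod_{j=1}^L\ell_j(y)^{sk_j},\qquad \|f\|_\Omega=\sup_\Omega|f|.$$
The product vanishes on $\mathcal Z$, so $\Phi_k$ attains a positive maximum. Fix a maximizer $y_k$, and let $\Omega_k$ be its cell.

*Step 1: maximizers are central.* The gradient of $\sum_jk_j\log|\ell_j|$ vanishes at $y_k$. Hence the affine function $\sum_jk_j\ell_j(y)/\ell_j(y_k)$ is constant and equals $\sum_jk_j$. Its terms are positive on $\Omega_k$, so
$$0<\ell_j(y)/\ell_j(y_k)\le2L\qquad\text{for }y\in\Omega_k. \tag{A.1}$$
For fixed $j$, all the numbers $|\ell_j(y_k)|$ therefore lie in at most $2^L$ intervals, namely $[\sup_\Omega|\ell_j|/(2L),\ \sup_\Omega|\ell_j|]$ for the cells $\Omega$.

*Step 2: choice of the powers.* Let $k'=k+e_j$, where $e_j$ is a coordinate vector. Since $\Phi_{k'}=\Phi_k\ell_j^s$,
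$$\Phi_k(y_k)\,\ell_j(y_k)^s\le\max\Phi_{k'}\le\Phi_k(y_k)\,\ell_j(y_{k'})^s. \tag{A.2}$$
Thus $|\ell_j(y_k)|$ is nondecreasing in $k_j$. Call $k\in\{J,\dots,2J-1\}^L$ *$j$-bad* if $|\ell_j(y_{k+e_j})|>2|\ell_j(y_k)|$.

Along a line in direction $e_j$, the value $|\ell_j(y_k)|$ more than doubles from one $j$-bad point to the next. Each interval of Step 1 contains at most $1+\log_2(2L)\le2L$ such values, so the line has at most $L2^{L+1}$ points that are $j$-bad. In total, at most $L^22^{L+1}J^{L-1}<J^L$ points are bad for some $j$.

Fix a $k$ that is bad for no $j$, and write
$$\Omega=\Omega_k,\qquad \Phi^*=\Phi_k(y_k),\qquad x_j=\frac{\ell_j}{\ell_j(y_k)},\qquad X=\max\Big\{1,\frac{|x_1|}2,\dots,\frac{|x_L|}2\Big\}.$$
By (A.2),
$$\max\Phi_{k+e_j}\le\Phi^*\,(2\ell_j(y_k))^s\ \text{ for all }j,\qquad\text{and hence}\qquad\Phi_kX^s\le\Phi^*. \tag{A.3}$$

*Step 3: construction.* Let $g$ be the polynomial that equals $f$ on $\Omega$, and set
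$$Q=\frac1{18L}\sum_j(x_j-1)^2,\qquad P_0=(1-Q)^{s/4}\,\frac{g}{\|f\|_\Omega}\prod_j\ell_j^{sk_j},\qquad\theta=1-\frac1{18L}.$$
Since $|x_j-1|\le3X$, we have $0\le Q\le X^2/2$, and so $|1-Q|\le X^2$. On any other cell some $x_j$ is negative, so there $Q\ge1/(18L)$ and $|1-Q|\le\theta X^2$.

For $|t|<1/(3X(y))$, all $x_j$ are positive at $y_k+t(y-y_k)$, so this point lies in $\Omega$. Chebyshev's bound gives $|g|\le(6X)^r\|f\|_\Omega$. As $s\ge2r$, it follows that
$$|P_0|\le6^rX^s\prod_j\ell_j^{sk_j}\qquad\text{on }\mathcal Y, \tag{A.4}$$
with an additional factor $\theta^{s/4}$ on the cells other than $\Omega$. By (A.3), $|P_0||f|\le6^r\theta^{s/4}\Phi^*/|\Omega'|$ on each such cell $\Omega'$. Therefore
$$I_{\rm out}:=\int_{\mathcal Y\setminus\Omega}|P_0||f|w\le w_+2^L6^r\theta^{s/4}\Phi^*.$$

On $\Omega$ we have $\langle P_0,f\rangle=|P_0||f|$. Let $\lambda=1/(4LJs)$ and $\widetilde\Omega=y_k+\lambda(\Omega-y_k)$. By (A.1), $x_j\ge1-\lambda$ and $|x_j-1|\le2L\lambda$ on $\widetilde\Omega$. Hence, on this set,
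$$\prod_jx_j^{sk_j}\ge\tfrac12,\qquad Q\le\tfrac1s,\qquad (1-Q)^{s/4}\ge\tfrac34 .$$
By the Remez inequality, $|g|\ge\frac12(\lambda^d/8d)^r\|f\|_\Omega$ outside a subset of $\Omega$ of measure at most $\lambda^d|\Omega|/2=|\widetilde\Omega|/2$. Consequently
$$I_{\rm in}:=\int_\Omega|P_0||f|w\ge c_1s^{-d(2r+1)}\Phi^*,$$
where $c_1$ depends only on $d,L,r,w_-$.

The bound on $I_{\rm out}$ decays exponentially in $s$, while the bound on $I_{\rm in}$ decays polynomially. We can thus fix $s=s(d,L,r,w_\pm)$ so that $I_{\rm out}\le I_{\rm in}/3$. Then
$$\int\langle P_0,f\rangle w\ge I_{\rm in}-I_{\rm out}\ge\tfrac12(I_{\rm in}+I_{\rm out}),$$
which is the first inequality for any positive multiple of $P_0$.

*Step 4: normalization.* Let $j$ minimize $|\ell_j(y_k)|$, and call the minimum $b$. Then $X\le1/b$ on $\mathcal Y$, so $P=6^{-r}b^sP_0$ satisfies $|P|\le1$ by (A.4). Its degree is at most $D=2LJs+s/2+r$. By (A.3),
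$$\int|P||f|w\ge c\,b^s\Phi^*\ge c\,2^{-s}\max\Phi_{k+e_j}.$$
Finally, if $y\in\mathcal Y\setminus\mathcal Z$ and $\rho=\operatorname{dist}(y,\mathcal Z)$, then the cell of $y$ contains a ball of radius $\rho$, and $|\ell_i(y)|\ge\rho/\sqrt d$ for all $i$. Hence $\Phi_{k+e_j}(y)\ge c\rho^a|f(y)|$ with $a=d+2LJs$. ∎

### A.4. Completion of the proof

Fix $y$ and a unit vector $\omega$. On $[-R,R]\times\mathcal V$, the function
$$(t,v)\mapsto\mathbf 1\{\langle\omega,T(y,v)\rangle\le t\}-\mathbf 1\{\langle\omega,S(y,v)\rangle\le t\}$$
has type $(2M+2^{M+1}+2d_V+2,\,0)$. Integrating out $v$ by Lemma A.1 shows that the function $H_\omega$ of $\mu_y$ is piecewise polynomial, with bounded degree and boundedly many pieces. Thus every $\mu_y$ has order $N$ for some $N=N(M,d_V)$.

Set $f(y)=\mathbf m(\mu_y)=\big(\int(T^\beta-S^\beta)(y,v)\,dv\big)_\beta$. By Lemma A.1 again, $f$ has a type $(L,r)$ that depends only on $M$ and the dimensions. Let $\mathcal Z$ be its hyperplane set. Apply Lemma A.3 with $w(y)=p(y)e^{-|y|^2/2\sigma^2}$, and define
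$$\varphi(y,u)=e^{-|y|^2/2\sigma^2}\langle P(y),\mathbf h(u)\rangle .$$
The polynomial $P$ lies in a bounded subset of a fixed finite-dimensional space, so $\|\varphi\|_{\mathcal H}\le C$. By Lemmas A.2 and A.3,
$$C\,\mathrm{JMMD}(\nu_T,\nu_S)\ge\int\varphi\,d(\nu_T-\nu_S)=\int\Big\langle P,\int\mathbf h\,d\mu_y\Big\rangle w\ge\frac14\int|P||f|w\ge c\sup_y\operatorname{dist}(y,\mathcal Z)^a|f(y)|. \tag{A.5}$$
Lemma A.2 also gives $\|\Delta_{T,S}(y)\|_{\mathcal K}\le C|f(y)|$, and (3.1) follows. ∎

## Appendix B. Proof of Theorem 4.1

Let $\phi(y,u)=G(y,\cdot)\otimes K(u,\cdot)$, which has norm $1$ and is $1$-Lipschitz in $u$. Set $\mathbb G_m(T)=\sqrt m\int\phi\,d(\nu_T^m-\nu_T)$, and let $\eta^m$ be the empirical measure of the points $(y_i,v_i)$. For any class $\mathcal F$ and any $T_*\in\mathcal F$,
$$\mathbb E\sup_{T\in\mathcal F}\|\mathbb G_m(T)-\mathbb G_m(T_*)\|_{\mathcal H}\le C\,\mathbb E\int_0^\infty\sqrt{\log\mathfrak N(\epsilon,\mathcal F,L^2(\eta^m))}\,d\epsilon, \tag{B.1}$$
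where $\mathfrak N$ is the covering number. To prove this, symmetrize and condition on the sample. The norm of a Rademacher sum $\sum_i\pm z_i$ in a Hilbert space has sub-Gaussian norm at most $C(\sum_i\|z_i\|^2)^{1/2}$ [25, Ch. 4]. The norm of the symmetrized process therefore has sub-Gaussian increments with respect to $L^2(\eta^m)$. It vanishes at $T_*$, so Dudley's bound [26, Sec. 2.2] gives (B.1).

The subgraph of each coordinate of a map in $\mathcal A(M,R)$ is a fixed Boolean combination of $M+2^M$ half-spaces. These coordinates thus form a bounded VC-subgraph class, and the right side of (B.1) is at most a constant [26, Sec. 2.6]. It follows that
$$\Xi_m:=\mathrm{JMMD}(\nu^m,\nu)+\sup_{T\in\mathcal T}\mathrm{JMMD}(\nu^m_T,\nu_T)$$
has mean at most $C/\sqrt m$. Changing one triple changes $\Xi_m$ by at most $4/m$. By McDiarmid's inequality, $\Xi_m\le C\sqrt{(1+t)/m}$ with probability at least $1-e^{-t}$.

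Fix $\bar T\in\mathcal T$ with $D_{\rm AC}(\bar T)^{1/2}\le\mathcal E_{\rm Bias}+m^{-1/2}$. Since $G(y,y)=1$, we have $\mathrm{JMMD}(\nu,\nu_{\bar T})\le\int\mathcal E_{\bar T}\,d\nu_{\mathcal Y}\le D_{\rm AC}(\bar T)^{1/2}$. On the event above, (1.2) and the triangle inequality give
$$\mathrm{JMMD}(\nu_{\widehat T},\nu_{\bar T})\le2\,\mathrm{JMMD}(\nu,\nu_{\bar T})+2\Xi_m+m^{-1/2}\le C\varepsilon_{m,t}. \tag{B.2}$$
Theorem 3.1, applied to $\widehat T$ and $\bar T$, then yields
$$\mathcal E_{\widehat T}(y)\le\mathcal E_{\bar T}(y)+C\operatorname{dist}(y,\mathcal Z)^{-a}\varepsilon_{m,t}.$$
By Markov's inequality, the first term exceeds $\sqrt{2/\delta}\,\varepsilon_{m,t}$ on a set of $\nu_{\mathcal Y}$-measure at most $\delta/2$. Also $\nu_{\mathcal Y}\{\operatorname{dist}(\cdot,\mathcal Z)<\rho\}\le2\sqrt d\,p_+L\rho$. Taking $\rho=\delta/(4\sqrt d\,p_+L)$ proves (4.1).

Since $\mathcal E_{\widehat T}\le2$, its decreasing rearrangement is at most $\min\{2,C\delta^{-a}\varepsilon_{m,t}\}$. Integrating powers of this function over $\delta\in(0,1)$ gives the remaining claims. ∎

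## Appendix C. Proof of Theorem 4.2

Write $\widehat T=T_{\hat f}$, so that $\mathcal E_{\widehat T}=\|\psi\|\,|\hat f|$. Every admissible $f$ is $1$-Lipschitz and bounded by $1$.

### C.1. Upper bounds

Let $f\neq0$ be admissible and put $\epsilon=\|\Lambda f\|$, with $\Lambda$ as in (1.1). The function $f$ has at most $W$ affine pieces before its last knot and vanishes from that knot on. It therefore changes sign at most $W-1$ times. Choose a monic polynomial $\pi$ of degree at most $W-1$, with roots in $[0,1]$, such that $\pi f$ has constant sign. Pairing $\Lambda f$ with $\pi e^{-y^2/2\sigma^2}\otimes\psi$ gives $\int|\pi f|\le C\epsilon$.

Let $\rho=\rho(y)$ be the distance from $y$ to the set consisting of $0$, $1$, the knots and the roots of $\pi$. On $[y-\rho/2,y+\rho/2]$, the function $f$ is affine and $|\pi|\ge(\rho/2)^{W-1}$. Hence $|f(y)|\le C\epsilon\rho^{-W}$.

Put $\rho_0=\epsilon^{1/(W+1)}$. Then $|f|\le C\rho_0$ outside the set $\{\rho<\rho_0\}$, which has measure at most $C\rho_0$. As $f$ is $1$-Lipschitz and bounded by $1$, it follows that $|f|\le C\rho_0$ everywhere. Integrating $|f|\le C\min\{\rho_0,\epsilon\rho^{-W}\}$ gives
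$$\|f\|_{L^q}\le C\epsilon\quad(q<1/W),\qquad\|f\|_{L^q}\le C\epsilon^{(1+1/q)/(W+1)}\quad(q>1/W).$$
By (B.2) with $\bar T=T_0$, we have $\mathbb E\|\Lambda\hat f\|^2\le C/m$. Jensen's inequality now gives both upper bounds.

### C.2. Geometry of coalescing knots

Let $F=\sum_{i=1}^W\alpha_i(t_i-y)_+$, now with arbitrary real $\alpha_i$. Define
$$\tau=\sum_it_i,\qquad s_k=(k+1)(k+2)\int_0^1F(y)\,y^k\,dy=\sum_i\alpha_it_i^{k+2}.$$
Let $e_j$ be the elementary symmetric polynomials of the knots, so that $e_1=\tau$ and $0\le e_j\le\tau^j$. Then
$$s_k=\sum_{j=1}^W(-1)^{j-1}e_j\,s_{k-j}\qquad(k\ge W). \tag{C.1}$$
If $0<\tau\le1/2$ and $|s_k|\le2$ for $k<W$, induction gives
$$|s_k|\le2(2\tau)^{k-W+1}\ \text{ for all }k,\qquad|s_W-\tau s_{W-1}|\le4\tau^2. \tag{C.2}$$

Expanding the entire map $y\mapsto G(y,\cdot)\otimes\psi$ at $0$ gives $\Lambda F=\sum_ks_kb_k$, with fixed vectors $b_k\in\mathcal H$ whose norms decay faster than any exponential.

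If a sequence $(s_k)$ of at most exponential growth has $\sum_ks_kb_k=0$, then it vanishes. Indeed, the functional $\varphi\mapsto\sum_ks_k\varphi^{(k)}(0)/(k+2)!$ is continuous on the entire functions. It annihilates every $y^ne^{-y^2/2\sigma^2}$, and these functions have dense span.

**Lemma C.1.** For every $\epsilon>0$ there is $\epsilon'>0$ such that $\|\Lambda F-b_{W-1}\|\le\epsilon'$ implies $\tau\le\epsilon$ and $|s_k-\mathbf 1\{k=W-1\}|\le\epsilon$ for all $k<W$.

*Proof.* For $\mathbf s=(s_0,\dots,s_{W-1})$ and $\mathbf t\in[0,1]^W$, extend $\mathbf s$ by (C.1) and put $\Psi(\mathbf s,\mathbf t)=\sum_ks_kb_k$. Since $|s_k|\le(2W)^k|\mathbf s|$, the map $\Psi$ is continuous. It is linear and injective in $\mathbf s$, so $\|\Psi(\mathbf s,\mathbf t)\|\ge c|\mathbf s|$ by compactness. Any sequence along which $\Psi\to b_{W-1}$ is therefore bounded. Each of its limit points has $s_k=\mathbf 1\{k=W-1\}$ for all $k$, and then (C.1) at $k=W$ gives $\tau=0$. ∎

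Let $E=\operatorname{span}(b_0,\dots,b_{W-1})$. Let $n_0$ be the unit vector along the component of $b_W$ orthogonal to $E$, and put $c_0=\langle b_W,n_0\rangle>0$. Call a unit vector $n$ *aligned* if $n\perp E$ and $\langle b_W,n\rangle\ge c_0/2$.

Fix $\epsilon\le1/8$ small. If the conclusion of Lemma C.1 holds, then (C.2) gives, for every aligned $n$,
$$\langle\Lambda F,n\rangle\ge\frac{c_0}2\Big(\frac\tau2-4\tau^2\Big)-8\tau^2\sum_k\|b_k\|\ge\frac{c_0\tau}8 .$$
Set $\kappa=\epsilon'/6$. Choose an open ball $\mathcal O\subset\mathcal H$ centered at $b_{W-1}-\kappa n_0$, so small that every $z\in\mathcal O$ satisfies $\|z-b_{W-1}\|\le2\kappa$ and
$$z=\sum_{k<W}z_kb_k-D_zn,\qquad|z_k|\le2,\quad0<D_z\le2\kappa,\quad n\text{ aligned}.$$
Using Lemma C.1 and pairing with $n$, we obtain for $z\in\mathcal O$
$$\|\Lambda F-z\|\le4\kappa\quad\Longrightarrow\quad s_{W-1}\ge\tfrac12\ \text{ and }\ \|\Lambda F-z\|\ge D_z+c_0\tau/8. \tag{C.3}$$

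We also need a competitor. Let $h=C_1m^{-1/(2W+2)}$ and $t_i=ih$. The Vandermonde system $s_k=z_k$, $k<W$, has a solution with $|\alpha_i|\le Ch^{-W-1}$. Fix $C_1$ so large that this bound is at most $\sqrt m/W$. For large $m$, the resulting function is $\sqrt mf_z$ with $f_z$ admissible. By (C.2),
$$\|\Lambda(\sqrt mf_z)-z\|\le D_z+Ch. \tag{C.4}$$

### C.3. Control of the sampling noise

Put $\mathsf N_m(f)=\mathbb G_m(T_f)-\mathbb G_m(T_0)$ and $\zeta_m=\sqrt m\int\phi\,d(\nu^m-\nu^m_{T_0})$. Then
$$\sqrt m\,\mathrm{JMMD}(\nu^m,\nu^m_{T_f})=\|\Lambda(\sqrt mf)+\mathsf N_m(f)-\zeta_m\|. \tag{C.5}$$
We establish three facts.

*(i) The probability that $\zeta_m\in\mathcal O$ has positive lower limit.* By the central limit theorem in Hilbert space [25, Ch. 10], $\zeta_m$ converges in law to a centered Gaussian. Its support is the orthogonal complement of the kernel of its covariance. A function $\varphi$ in that kernel satisfies $\varphi(y_1,u_1)=\varphi(y_1,T_0(y_1,v_1))$ almost surely.

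Given $y_1$, the two responses are independent and have atoms at $0$ and $1$. Hence $\varphi(y,1)=\varphi(y,0)$ on $[0,1]$. This means that $\varphi$ is orthogonal to every $G(y,\cdot)\otimes\psi$, and so to every $b_k$. The center of $\mathcal O$ thus lies in the support, and the portmanteau theorem gives the claim.

*(ii) The variable $\Gamma_m=\sup\|\mathsf N_m(f)\|/\tau^{5/4}$ has bounded mean,* where the supremum runs over admissible parameters with $\tau>0$. Two parameter vectors with $\tau\le x$ satisfy
$$|T_f-T_{f'}|\le\big(x|\alpha-\alpha'|_1+|\mathbf t-\mathbf t'|_1\big)\mathbf 1\{y\le x\}.$$
Covering the bounded parameters $(\alpha,\mathbf t/x)$ in (B.1) gives
$$\mathbb E\sup_{\tau\le x}\|\mathsf N_m(f)\|\le Cx\,\mathbb E\big[\eta^m\{y\le x\}^{1/2}\big]\le Cx^{3/2}.$$
Dividing by $(x/2)^{5/4}$ and summing over $x=W2^{-j}$, $j\ge0$, proves the claim.

*(iii) The remainder $\mathsf N_m(\hat f)$ tends to zero in probability.* The class $\mathcal T_W$ has polynomial covering numbers in the uniform norm. By (B.1), $\mathbb E\sup_{\|f\|_\infty\le x}\|\mathsf N_m(f)\|\to0$ as $x\downarrow0$, uniformly in $m$. Section C.1 shows that $\|\hat f\|_\infty\to0$ in probability, which gives the claim.

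### C.4. Lower bounds

By (i)–(iii), there are constants $\Gamma,p_0>0$ and a sequence $\kappa_m\to0$ such that, for all large $m$, the event
$$\{\zeta_m\in\mathcal O,\ \ \Gamma_m\le\Gamma,\ \ \|\mathsf N_m(\hat f)\|\le\kappa_m\}$$
has probability at least $p_0$. We work on this event, with $z=\zeta_m$. Let $\hat\tau$ be the sum of the knots of $\hat f$.

Compare $\hat f$ with $f_z$ in (C.5). Using (C.4) and $\|\mathsf N_m(f_z)\|\le Ch^{5/4}$, we get
$$\|\Lambda(\sqrt m\hat f)-z\|\le D_z+Ch+\|\mathsf N_m(\hat f)\| .$$
The right side is at most $4\kappa$ for large $m$. Therefore (C.3) applies and gives
$$c_0\hat\tau/8\le Ch+\min\{\kappa_m,\ \Gamma\hat\tau^{5/4}\}.$$
The first term in the minimum shows that $\hat\tau\to0$ uniformly on the event. The second can then be absorbed into the left side, so $\hat\tau\le Ch$.

The function $\hat f$ vanishes outside $[0,\hat\tau]$, so the other conclusion of (C.3) yields
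$$\tfrac12\le W(W+1)\sqrt m\int_0^1\hat f(y)\,y^{W-1}dy\le C\sqrt m\,h^W\|\hat f\|_\infty .$$
Hence $\|\hat f\|_\infty\ge ch$. Since $\hat f$ is $1$-Lipschitz, $|\hat f|\ge ch/2$ on an interval of length $ch/2$. Thus $\|\hat f\|_{L^q}^2\ge ch^{2+2/q}$ with probability at least $p_0$. As $h^{2+2/q}\asymp m^{-(1+1/q)/(W+1)}$, this is the claimed lower bound. ∎

## Appendix D. Proofs of the results in Section 4.3

*Proof of Proposition 4.3.* For $\vartheta=(\theta,\theta')$, let $F(\vartheta)=\Delta_{T_\theta,T_{\theta'}}$, viewed in the Banach space $C(\mathcal Y,\mathcal K)$. The corresponding joint MMD is $\|AF(\vartheta)\|$, where
$$AF=\int G(y,\cdot)\otimes F(y)\,\nu_{\mathcal Y}(dy).$$
The operator $A$ is bounded. It is also injective, since $AF=0$ forces all moments of $Fpe^{-|y|^2/2\sigma^2}$ to vanish.

The map $T_\theta(y,v)$ has a bounded holomorphic extension to a complex neighborhood of $\Theta\times\mathcal Y\times\mathcal V$, and $u\mapsto K(u,\cdot)$ is entire. By Cauchy's estimates, $F$ is an analytic Banach-valued map, and the functions $\|F(\vartheta)(y)\|_{\mathcal K}^2$ and $\|AF(\vartheta)\|^2$ are real analytic.

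Suppose that the stability bound fails. Then, by compactness, the semianalytic set
$$\big\{(\vartheta,y,x)\in\Theta^2\times\mathcal Y\times\mathbb R:\ \|AF(\vartheta)\|^2<x\,\|F(\vartheta)(y)\|_{\mathcal K}^2\big\}$$
has a limit point with $x=0$. Select an analytic curve $(\vartheta(t),y(t),x(t))$ that starts at this point and lies in the set for $t>0$. Then $F(\vartheta(t))\ne0$ for $t>0$, so $F(\vartheta(t))=t^kF_k+O(t^{k+1})$ with $F_k\ne0$. Dividing the defining inequality by $t^{2k}$ and letting $t\downarrow0$ gives $AF_k=0$. This contradicts injectivity.

The parametrization is Lipschitz in the uniform norm, so the entropy integral in (B.1) is bounded and (B.2) holds. The bound on $D_{\rm AC}$ follows from $\mathcal E_{\widehat T}\le\mathcal E_{\bar T}+C\,\mathrm{JMMD}(\nu_{\widehat T},\nu_{\bar T})$. ∎

*Proof of Proposition 4.4.* Take $f$ and $\mathcal Z$ as in Section A.4. Fix $y_0\in\mathcal Y\setminus\mathcal Z$ with $f(y_0)\neq0$, and put $\rho=\operatorname{dist}(y_0,\mathcal Z)\le1$. On the ball $B(y_0,\rho)$, the function $f$ equals a polynomial $g$ of degree at most $r$. With a fixed nonzero smooth bump $\chi\ge0$ supported in the unit ball, set
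$$P(y)=\chi\Big(\frac{y-y_0}{\rho}\Big)\frac{g(y)}{\sup_{B(y_0,\rho)}|g|}.$$
Scaling and the equivalence of norms on polynomials of degree at most $r$ give
$$\|P\|_{H^\gamma}\le C\rho^{d/2-\gamma},\qquad\int\langle P,f\rangle p=\int|P||f|p\ge c\rho^d|f(y_0)|.$$
Testing against $\langle P(y),\mathbf h(u)\rangle$ as in (A.5) yields $|f(y_0)|\le C\rho^{-\gamma-d/2}\,\mathrm{JMMD}(\nu_T,\nu_S)$. Together with Lemma A.2, this is (3.1) with $a=\gamma+d/2$. Appendix B uses no further property of $G$ except $G(y,y)=1$, so Theorem 4.1 follows as well. ∎
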